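# Absence of extensive chaos in the dynamical TAP equations for fully asymmetric Ising spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behaviour of the dynamical TAP equations of Roudi and Hertz for $N$ Ising spins with Gaussian couplings. For fully asymmetric couplings of any strength we prove that the Onsager term excludes extensive chaos. With probability tending to one, and simultaneously for all initial states and time-dependent fields, all but a bounded number of Lyapunov exponents lie below $-\log2+\varepsilon$ for synchronous update and below $-1/2+\varepsilon$ for asynchronous update. These constants are sharp. In a constant field, the dimension and entropy of the global attractor are bounded independently of $N$. When reciprocal couplings have correlation $|\eta|<1$, the number of non-negative exponents remains bounded along trajectories whose self-overlap varies slowly, including all stationary states. Some such restriction is necessary. For every $\eta\neq0$, at strong coupling, a period-three field adapted to the sample gives the synchronous equations a number of positive exponents proportional to $N$.

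## 1. Introduction

The magnetizations of a single sample of a mean-field spin glass are described in equilibrium by the TAP equations, which arise at second order in a weak-coupling expansion [1, 2]. Kappen and Spanjers [3] extended them to stationary states of asymmetric networks. Roudi and Hertz [4] obtained time-dependent versions for synchronous and asynchronous update. Their Onsager term has two unusual features. It contains $J_{ij}^2$ whatever the symmetry of the couplings, and it multiplies the *new* magnetization, so that each update is implicit. They tested the equations one step at a time, starting from measured magnetizations. Later work has mostly concerned accuracy [5, 6]. In particular, Mézard and Sakellariou [5] gave different equations, which agree with TAP to second order and are exact for large fully asymmetric networks.

A different question arises when the equations are iterated on their own output: how chaotic can they be? Without the Onsager term they reduce to the random neural network of Sompolinsky, Crisanti and Sommers [7] or its discrete-time version. Simulations [8] and recent mean-field calculations [9, 10] show that at strong coupling this network has a number of positive Lyapunov exponents, and an attractor dimension, proportional to $N$. Equilibria with extensively many unstable directions are likewise typical of generic random non-gradient systems at strong disorder [11, 12]. An Onsager term need not help. For symmetric couplings, evaluating it at the old magnetization produces an extensive instability even at high temperature [13], while delaying it by one more step gives convergence up to the de Almeida–Thouless line [14].

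Here we show that, for fully asymmetric couplings, the implicit Onsager term of [4] removes extensive chaos at every coupling strength. The same holds for the equations of [5]. The bounds are valid for all trajectories of one large sample and for arbitrarily long times. For partially symmetric couplings they acquire a correction that measures the oscillation of the self-overlap.

The closest precursor is Plefka's observation that, for symmetric couplings, the bulk spectrum of the TAP Hessian is non-negative whatever the magnetizations [2, 15]. Rigorous results on this Hessian and its outliers are given in [16]. Our basic estimate is a time-dependent, non-reciprocal counterpart, and it has a gap. We prove it for free random variables and transfer it to finite matrices using a theorem of Bandeira, Boedihardjo and van Handel [17].

Section 2 defines the equations and states the results. Section 3 derives them in the fully asymmetric synchronous case, and Section 4 tests their sharpness on examples. The appendices treat correlated couplings, asynchronous update and the transfer to finite matrices.

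## 2. Dynamical model

Let $J_{ii}=0$. For $i<j$, let the pairs $(J_{ij},J_{ji})$ be independent centred Gaussian vectors with variances $g^2/N$ and correlation coefficient $\eta\in[-1,1]$. The fully asymmetric case is $\eta=0$. We write "w.h.p." for "with probability tending to one as $N\to\infty$ at fixed $g$ and $\eta$".

For $m\in[-1,1]^N$ and $h\in\mathbb R^N$, define $y=F_h(m)$ by

$$\tanh^{-1}y_i+\Delta_i(m)\,y_i=h_i+\sum_jJ_{ij}m_j,\qquad \Delta_i(m)=\sum_jJ_{ij}^2(1-m_j^2).\tag{1}$$

The left side is increasing in $y_i$, so $F_h$ is a well-defined smooth map into $(-1,1)^N$. The equations of [4] are the following.

**(i) Synchronous dynamics.** Time is discrete, and $m(t+1)=F_{h(t)}(m(t))$.

**(ii) Asynchronous dynamics.** Time and $h(t)$ are continuous, and $\dot m=-m+F_{h(t)}(m)$.

Let $\Phi_t=\partial m(t)/\partial m(0)$. For a matrix $M$ with singular values $s_1\ge s_2\ge\cdots$, the largest expansion factor of $k$-dimensional volume is $\mathrm{vol}_k(M)=s_1\cdots s_k$. The Lyapunov exponents of a trajectory are $\lambda_k=\limsup_{t\to\infty}t^{-1}\log s_k(\Phi_t)$.

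Let $q=N^{-1}\sum_im_i^2$ and $\kappa=(1+|\eta|)/2$. We define a rate $\gamma$ and an oscillation $O_{s,t}$ by

$$\text{(i)}\quad\gamma=-\log\kappa,\qquad O_{s,t}=\sum_{s<r<t}|q(r+1)-q(r-1)|,$$

$$\text{(ii)}\quad\gamma=1-\kappa,\qquad O_{s,t}=\int_s^t|\dot q(r)|\,dr .$$

**Theorem 1.** *Fix $g>0$, $\eta\in[-1,1]$, $\varepsilon>0$ and either dynamics. There are finite constants $K$ and $C$, depending only on $g,\eta,\varepsilon$, such that w.h.p.*

$$\log\mathrm{vol}_k(\Phi_t)\le\big[K-(\gamma-\varepsilon)k\big]\,t+k\,\big[K+C\,O_{0,t}\big]\tag{2}$$

*simultaneously for all fields, all initial states, all $t\ge0$ and all $1\le k\le N$. One can take $C=0$ if $\eta=0$, and also if $|\eta|$ is below a positive threshold depending on $g$ and $\varepsilon$.*

The fields and the initial state may depend on $J$, and $t$ may be arbitrarily large compared with $N$. In a constant field, the *global attractor* is the intersection over $t\geq0$ of the time-$t$ images of $[-1,1]^N$.

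**Corollary 2.** *The following hold w.h.p. for either dynamics.*

*(a) If $\eta=0$, every trajectory satisfies*

$$\lambda_k\le-\gamma+\varepsilon+K/k,\tag{3}$$

*where $\gamma=\log2$ in case (i) and $\gamma=1/2$ in case (ii). For every constant field, the Hausdorff dimension and topological entropy of the global attractor are bounded by a constant depending only on $g$.*

*(b) If $|\eta|<1$, there are $c>0$ and $K'<\infty$, depending only on $g$ and $\eta$, such that every trajectory with $\limsup_tO_{0,t}/t\le c$ has at most $K'$ non-negative exponents. If $O_{0,t}=o(t)$, then (3) holds. This includes every stationary state in every constant field.*

The equations of Mézard and Sakellariou replace (1) by

$$y_i=\mathbb E_z\tanh\Big(h_i+\sum_jJ_{ij}m_j+z\sqrt{\Delta_i(m)}\Big),\tag{4}$$

where $z$ is a standard Gaussian variable.

**Theorem 3.** *For $\eta=0$ and synchronous iteration of (4), the bound (2) with $C=0$ and Corollary 2(a) hold with $\gamma=\frac12\log(\pi/2)$.*

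## 3. Outline of the derivation of the bounds

### 3.1. Linearization

We write $\langle x\rangle=N^{-1}\sum_ix_i$. Functions of vectors act componentwise, and a vector also denotes the corresponding diagonal matrix. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Let $S_{ij}=J_{ij}^2$. Apply the Bai–Yin theorem [18] to the symmetric and antisymmetric parts of $J$ and of $S-\mathbb ES$, and the law of large numbers to $\sum J_{ij}^4$. This gives, w.h.p.,

$$\|J\|\le3g,\qquad\|S-g^2\mathbf 1\mathbf 1^{T}/N\|\le5g^2N^{-1/2},\qquad\|S\|_F\le2g^2 .$$

We work on this event. With $V=g^2(1-q)$, it follows that for every $m$

$$\sum_i(\Delta_i-V)^2\le25g^4.\tag{5}$$

Put $b=1-y^2$. Differentiating (1) and using (5), we find

$$\frac{\partial F_h}{\partial m}=\frac{b}{1+\Delta b}\,(J+2ySm)=DJ+R,\qquad D=\frac b{1+Vb},\qquad\|R\|_F\le15g^3+4g^2.\tag{6}$$

The entries of $D$ lie in $[0,1]$. Along a synchronous trajectory we write $b_r=1-m(r)^2$, $V_r=g^2\langle b_r\rangle$ and $D_r=b_r/(1+V_{r-1}b_r)$.

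For an operator $Z$, define $M_{t,s}(Z)=D_tZ\cdots D_{s+1}Z$ in case (i). In case (ii), define it by $\partial_tM_{t,s}=(D(t)Z-1)M_{t,s}$ and $M_{s,s}=1$. By telescoping or Duhamel's formula, the true derivative over a time window $[s,s+T]$ differs from $M_{s+T,s}(J)$ by a matrix whose Frobenius norm is bounded in terms of $g$ and $T$ only.

### 3.2. The free model

Let $\mathcal H$ be the Hilbert space spanned by the random variables $J_{ij}$. On the Fock space $\bigoplus_{n\ge0}\mathcal H^{\otimes n}$, let $\ell(\xi)$ tensor on the left by $\xi$. Then $\ell(\xi)^*\ell(\xi')=\mathbb E[\xi\xi']$ for real $\xi,\xi'$. Define matrices of operators by

$$A_{ij}=\ell(J_{ij}),\qquad B_{ij}=\ell(J_{ji}),\qquad X=A+B^*.$$

Thus $X_{ij}=\ell(J_{ij})+\ell(J_{ij})^*$. The operator $X$ is the free semicircular version of $J$. It depends on the law of $J$ but not on the sample. For diagonal $d$, the covariances of $J$ give

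$$A^*dA=B^*dB=\Gamma(d),\qquad A^*dB=B^*dA=\eta\,\Gamma(d),\tag{7}$$

where $\Gamma(d)=g^2(\langle d\rangle-d/N)$ is again diagonal. In particular, for real $d$,

$$\|dA\|^2\le g^2\langle d^2\rangle,\qquad\|dB\|^2\le g^2\langle d^2\rangle.\tag{8}$$

The theorem follows from two lemmas.

**Lemma 4.** *For each $\varepsilon>0$ there are constants $C_1,C$, depending only on $g,\eta,\varepsilon$, such that along every trajectory*

$$\|M_{s+T,s}(X)\|\le C_1\exp\big[-(\gamma-\varepsilon)T+C\,O_{s,s+T}\big].$$

*If $\eta=0$, one can take $C=0$.*

**Lemma 5.** *Fix $T$ and $\zeta>0$. There is $\rho<\infty$, independent of $N$, such that w.h.p. the following holds for all sequences, or continuous paths, of diagonal matrices $D$ with entries in $[0,1]$:*

$$M_{T,0}(J)=M'+M'',\qquad\|M'\|\le\|M_{T,0}(X)\|+\zeta,\qquad\|M''\|_F\le\rho .$$

Lemma 5 is proved in Appendix C. Its uniformity is essential, because $D$ depends on $J$ through the trajectory.

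We now prove Lemma 4 for $\eta=0$ and synchronous update. The other cases are in Appendices A and B. Throughout, $\delta\in(0,1)$ is small and

$$W=V+\delta,\qquad\kappa_\delta=\kappa/(1-\delta).$$

Since $b\le1$, we have $D^{-1}\ge(1-\delta)/b+W$. The arithmetic–geometric mean inequality, with $\kappa=1/2$, gives

$$\sigma:=g\langle D^2\rangle^{1/2}\le\kappa_\delta\big(g^2\langle b\rangle/W\big)^{1/2}.\tag{9}$$

Along a synchronous trajectory this implies

$$\sigma_r\le\kappa_\delta\,(W_r/W_{r-1})^{1/2}.\tag{10}$$

These ratios telescope, so a product of $n$ consecutive $\sigma_r$ is at most $\kappa_\delta^n(1+g^2/\delta)^{1/2}$.

For $\eta=0$, (7) gives $B^*dA=0$. Hence

$$M_{T,0}(X)=\sum_{k=0}^T(D_TA)\cdots(D_{k+1}A)\,(D_kB^*)\cdots(D_1B^*).$$

By (8), both $\|D_rA\|$ and $\|B^*D_r\|$ are at most $\sigma_r$. The term $k=0$ therefore has norm at most $\prod_r\sigma_r$, and a term with $k\ge1$ has norm at most $g\prod_{r\ne k}\sigma_r$. The sum is at most a constant times $(T+1)\kappa_\delta^T$. Taking $\delta$ small proves this case.

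### 3.3. Contraction of volumes

Choose an integer $T\ge1/\varepsilon$ with $C_1\le e^{\varepsilon T}/2$, and take $\zeta=e^{-T}/2$. For a window of length $T$ with oscillation $O$, put $\theta=\exp[-(\gamma-2\varepsilon)T+CO]$. Since $\gamma<1$, we have $\theta\ge e^{-T}$.

By the two lemmas and Section 3.1, the derivative $\Phi$ over the window is the sum of a matrix of norm at most $\theta$ and a matrix $E$ with $\|E\|_F\le\rho'$. The constant $\rho'$ is independent of $N$ and of the trajectory. Hence $s_j(\Phi)\le\theta+s_j(E)$. Using $\log(1+x)\le1+x^2$,

$$\log\mathrm{vol}_k(\Phi)\le k(\log\theta+1)+\rho'^2e^{2T}\le k\big[-(\gamma-3\varepsilon)T+CO\big]+\rho'^2e^{2T}.$$

Now $\mathrm{vol}_k$ is submultiplicative, and the oscillations of successive windows sum to at most $O_{0,t}$. The derivative over a final incomplete window has bounded norm. Summing over windows and renaming $\varepsilon$ proves (2).

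For small $\eta$, start from the fully asymmetric $J$ and $X$. The matrix $J\cos\varphi+J^T\sin\varphi$ has correlation $\eta=\sin2\varphi$, and its free version $X\cos\varphi+X^*\sin\varphi$ is within $O(g|\eta|)$ of $X$. The proof of Lemma 4 uses only the relations among $D$, $b$ and $V$, which do not involve $\eta$. At the fixed $T$ chosen above, its bound for $\eta=0$ therefore changes by $O(|\eta|)$, uniformly over trajectories. For small $|\eta|$ this change is absorbed by halving $\zeta$, and $C$ remains zero. This completes the proof of Theorem 1.

Since $s_k^k\le\mathrm{vol}_k$, (2) gives

$$\lambda_k\le-\gamma+\varepsilon+K/k+C\limsup_tO_{0,t}/t .$$

This yields the statements about exponents in Corollary 2. For the first assertion of (b), take $\varepsilon=\gamma/4$ and $Cc\le\gamma/4$.

For $\eta=0$, take $\varepsilon=\gamma/2$ and $k>2K/\gamma$. Then $\mathrm{vol}_k(\Phi_t)<1$ uniformly on the cube for large $t$. The Douady–Oesterlé theorem [19] states that a compact set mapped onto itself by a $C^1$ map with $\sup\mathrm{vol}_k<1$ has Hausdorff dimension at most $k$. This bounds the dimension of the attractor. By Ruelle's inequality [20], the entropy of an invariant measure is at most the mean sum of its positive exponents, which is at most $K$ by (2). The variational principle gives the same bound for the topological entropy.

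### 3.4. The Mézard–Sakellariou equations

Let $f$ be the hyperbolic tangent inside the expectation in (4). Since $|\partial y_i/\partial\Delta_i|\le1$, the Jacobian is again $DJ+R$ with $\|R\|_F\le4g^2$. Now $D_i=\mathbb E_z(1-f^2)\le b_i$.

Integration by parts gives $\sqrt{\Delta_i}\,D_i=\mathbb E_z[zf]$. Among functions with values in $[-1,1]$ and mean $y_i$, this expectation is largest for a function $\mathrm{sign}(z-z_0)$, for which it equals $\sqrt{2/\pi}\,e^{-z_0^2/2}$. Comparing the Gaussian measure of a square with that of its circumscribed disc gives

$$y_i^2=\mathbb P(|z|\le|z_0|)^2\le1-e^{-z_0^2}.$$

Thus $\Delta_iD_i^2\le(2/\pi)b_i$. Together with $D_i^2\le b_i$ and (5), this gives

$$W_{r-1}\sigma_r^2\le(2/\pi+\delta)V_r+5g^4N^{-1/2}\le(2/\pi+\delta)W_r$$

for large $N$. This is (10) with $\kappa_\delta$ replaced by $(2/\pi+\delta)^{1/2}$. The rest of the argument is unchanged, and Theorem 3 follows.

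## 4. Examples

Every path in $(-1,1)^N$ is a synchronous trajectory for a suitable field, which can be read off from (1). We use this freedom to test the bounds.

### 4.1. Constant field

**The rate is sharp.** Take $h=0$ and $m=0$. The eigenvalue distribution of $J$ converges to the elliptic law $\mu$, with real and imaginary semi-axes $g(1+\eta)$ and $g(1-\eta)$ [21]. For $|\eta|=1$ the limit is a semicircle law on the corresponding segment. The naive mean-field Jacobian is $J$ itself, so at large $g$ it has extensively many unstable directions when $\eta=0$. The TAP Jacobian is $J/(1+g^2)+o(1)$ in operator norm.

Set $g=1$. By Schur's inequality, at fixed $t$ the quantity $N^{-1}\|\Phi_t\|_F^2$ is asymptotically at least

$$\text{(i)}\ \int|z/2|^{2t}\,d\mu(z),\qquad\text{(ii)}\ \int e^{t(\mathrm{Re}\,z-2)}\,d\mu(z).$$

The first integral decays at exponential rate $2\gamma$, and so does the second when $\eta\ge0$. Suppose Theorem 1 held with some $\gamma'>\gamma$. Taking $k=\lfloor\sqrt N\rfloor$ would give $N^{-1}\|\Phi_t\|_F^2\le e^{2K-2(\gamma'-\varepsilon)t}+o(1)$, a contradiction for small $\varepsilon$ and large $t$. So, as a constant independent of $g$, the rate $\gamma$ is optimal in case (i), and in case (ii) for $\eta\ge0$.

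**Unstable directions do occur.** Let $\eta=0$ and let $g$ be large. We construct, w.h.p., a constant field with a stationary state having at least $k=\lfloor c\log g\rfloor$ unstable directions, where $c>0$ is an absolute constant.

Put $n=\lfloor N/(10^4kg^2)\rfloor$. Choose disjoint sets $U_1,\dots,U_k$ of $n$ sites, and $k$ further disjoint pools of $\lfloor N/2k\rfloor$ sites. For $i$ in pool $p$, consider the sums $\sum_{j\in U_p}J_{ij}$ and $\sum_{j\in U_p}J_{ji}$. All these sums are independent Gaussians with variance tending to $10^{-4}/k$. For small enough $c$, both sums of a site lie in $[4,4.1]$ with probability at least $g^{-2}$. Hence, w.h.p., pool $p$ contains a set $U_p'$ of $n$ such sites.

Let $U$ be the union of all the $U_p$ and $U'_p$, and condition on the sums. The submatrix $J_U$ is then distributed as an unconditioned matrix $\tilde J$ with the corresponding row and column means replaced by the prescribed ones. W.h.p. $\|\tilde J\|\le3g\sqrt{2kn/N}<0.05$, and the removed means form a matrix of norm at most $\|\tilde J\|$. Therefore $\|J_U-H\|\le0.2$, where $H$ has entries $4/n$ on the blocks $U_p\times U_p'$ and $U_p'\times U_p$ and is zero elsewhere. The symmetric matrix $H$ has eigenvalues $\pm4$, each $k$ times, and $0$.

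Take $m_i=0$ on $U$ and $m_i^2=1-1/N$ elsewhere, and choose the field that makes $m$ stationary. For large $N$ we have $\Delta_i\le0.05$ on $U$. By (6), the $U\times U$ block of the Jacobian is within $0.4$ of $H$, and the rows outside $U$ form a block of norm $O(1/N)$. After the coordinates outside $U$ are rescaled by $\sqrt N$, the whole Jacobian is within $1/2$ of $H\oplus0$. By the Bauer–Fike theorem and continuity, it has $k$ eigenvalues within $1/2$ of $4$. These are unstable for both dynamics. Thus $K$ cannot be independent of $g$.

**Symmetric couplings.** At $\eta=1$ we have $\gamma=0$, so Theorem 1 gives no contraction. In a constant field there is instead a Lyapunov function, of the type used by Marcus and Westervelt [22] for naive dynamics. With $I(x)=\int_0^x\tanh^{-1}u\,du$, let

$$\mathcal F(m,y)=\sum_i\big[I(m_i)+I(y_i)-h_i(m_i+y_i)\big]-y\cdot Jm-\tfrac12\sum_{ij}J_{ij}^2(1-y_i^2)(1-m_j^2).$$

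This function is bounded and symmetric in its arguments, and $\mathcal F(m,m)/2$ is the equilibrium TAP free energy. Its Hessian in $y$ is at least the identity, and (1) says that $F_h(m)$ minimizes $\mathcal F(m,\cdot)$. Consequently

$$\text{(i)}\quad\mathcal F(m(t),m(t+1))\le\mathcal F(m(t-1),m(t))-\tfrac12\|m(t+1)-m(t-1)\|^2,$$

$$\text{(ii)}\quad\tfrac{d}{dt}\,\tfrac12\mathcal F(m,m)\le-\|\dot m\|^2 .$$

Every limit point therefore has period one or two in case (i), and is stationary in case (ii). This holds for every symmetric $J$ and every $N$.

### 4.2. Periodic field

We show that the oscillation term in (2) cannot be dropped for synchronous update. Let $\eta\ne0$ and $g\ge1024/|\eta|^3$. Let $P$ project onto a fixed set $U$ of $n=\lfloor N/g\rfloor$ sites. Consider the period-three trajectory $m(r)=\sqrt{1-b_r}$ given by

| | $b_0$ | $b_1$ | $b_2$ |
|---|---|---|---|
| on $U$ | $1/g$ | $1/g$ | $1$ |
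| off $U$ | $1/g$ | $1/N$ | $1/N$ |

The corresponding field also has period three. As $N\to\infty$ we have $(V_0,V_1,V_2)\to(g,1,g)$. Up to $o(1)$ in norm, $D_1=P/2g$, $D_2=P/2$ and $D_3=1/2g$. Hence $\Phi_3$ equals $JPJPJ/8g^2$, up to one term of vanishing operator norm and one of bounded Frobenius norm.

We evaluate $N^{-1}\mathrm{tr}(JPJPJ)^2$ by Wick's rule. Only the five non-crossing pairings survive, and the variance tends to zero. Each pairing carries a factor $(\eta g^2)^3$. The projections contribute $g^{-2}$ for one pairing, $g^{-3}$ for two and $g^{-4}$ for the other two. Thus, in probability,

$$N^{-1}\mathrm{tr}\,\Phi_3^2\to\frac{\eta^3}{64}\Big(1+\frac2g+\frac2{g^2}\Big).\tag{11}$$

By (6), $\|\Phi_3\|\le L$ for a constant $L=L(g)$. Also $s_{n+1}(\Phi_3)=O(1/N)$, because the rows of the first Jacobian outside $U$ form a block of norm $O(1/N)$. By Weyl's product inequality, all but $2n$ eigenvalues of $\Phi_3$ are $O(N^{-1/2})$. If $\nu$ eigenvalues have modulus at least $2$, then (11) gives, w.h.p.,

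$$N|\eta|^3/64\le\nu L^2+8N/g+O(1).$$

Therefore $\nu\ge N|\eta|^3/(128L^2)-O(1)$. A positive fraction of the Lyapunov exponents of this trajectory are at least $\frac13\log2$, although $\gamma>0$ whenever $|\eta|<1$.

## 5. Discussion

A naive argument shows where the constant $1/2$ comes from. Consider a stationary state in which $1-m_i^2$ has the same value $b$ at every site. In naive mean-field theory, a typical perturbation is multiplied at each step by $x=gb$. The implicit Onsager term replaces this factor by $x/(1+x^2)$, which never exceeds $1/2$. The variance that amplifies a perturbation also sets the strength of the term that damps it.

Away from stationarity, the amplification and the damping refer to different times. For independent couplings the mismatch telescopes, as in (10). For correlated couplings a perturbation can return to the site it left, and Section 4.2 shows that a field can then pump the mismatch indefinitely.

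Our results concern the deterministic equations, not the stochastic dynamics of the spins, and they leave several questions open. They do not exclude low-dimensional chaos. We have shown that $K$ is finite and grows at least like $\log g$, but we have not found its true order. The unstable examples use fields adapted to the sample, and for fields independent of $J$ there may be fewer unstable directions. For general $0<|\eta|<1$, we do not know whether a constant field can sustain the oscillations needed for an extensive instability. Nor do we know whether the oscillation term is needed for asynchronous update.

## Appendix A. Synchronous update with correlated couplings

### A.1. An energy inequality

Let $Z=\alpha L+\beta L^*$, where $(L,\alpha,\beta)$ is either $(A,1,\eta)$ or $(B,\eta,1)$. In both cases $|\alpha|+|\beta|=2\kappa$. Let $u=DZv$ with $D=b/(1+Vb)$, and let $W'\ge g^2\langle b\rangle$. We claim that

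$$\frac{|\beta|}{W'}\|L^*u\|^2+|\alpha|W\|u\|^2\le\kappa_\delta^2\Big(\frac{|\beta|}{W}\|L^*v\|^2+|\alpha|W'\|v\|^2\Big).\tag{A.1}$$

The proof uses Cauchy–Schwarz on Fock space, in the manner of Lehner [23]. Pairing the equation $(b^{-1}+V)u=Zv$ with $u$ gives

$$(u,b^{-1}u)+V\|u\|^2\le|\alpha|\,\|L^*u\|\,\|v\|+|\beta|\,\|u\|\,\|L^*v\|.$$

The term $(u,b^{-1}u)$ is at least $\|u\|^2$. By (8) with $d=b^{1/2}$, it is also at least $\|L^*u\|^2/W'$. Put

$$p'=\|L^*u\|/\sqrt{W'},\quad r'=\sqrt W\|u\|,\quad p=\|L^*v\|/\sqrt W,\quad r=\sqrt{W'}\|v\|.$$

Combining the two lower bounds with weights $\delta$ and $1-\delta$, we obtain

$$(1-\delta)(p'^2+r'^2)\le|\alpha|p'r+|\beta|r'p\le(|\alpha|p'^2+|\beta|r'^2)^{1/2}(|\beta|p^2+|\alpha|r^2)^{1/2}.$$

The arithmetic–geometric mean inequality gives

$$(|\alpha|p'^2+|\beta|r'^2)(|\beta|p'^2+|\alpha|r'^2)\le\kappa^2(p'^2+r'^2)^2.$$

Square the first inequality, multiply it by $|\beta|p'^2+|\alpha|r'^2$, and apply the second. This proves (A.1).

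Now let $\eta\ne0$ and $u_{j+1}=D_{j+1}Zu_j$ for $j\ge s$. Define

$$E_j=|\beta|\,\|L^*u_j\|^2/W_j+|\alpha|\,W_{j-1}\|u_j\|^2,$$

with $W_{s-1}$ replaced by $W_{s+1}$ when $j=s$. The quantity $E_j$ is comparable to $\|u_j\|^2$, with constants depending only on $g,\eta,\delta$. By (A.1), $E_{s+1}\le\kappa_\delta^2E_s$, and for $j>s$

$$E_{j+1}\le\kappa_\delta^2\max(1,W_{j+1}/W_{j-1})\,E_j .$$

The logarithm of the maximum is at most $g^2|q(j+1)-q(j-1)|/\delta$. Hence

$$\|M_{t,s}(Z)\|\le C_2\,\kappa_\delta^{\,t-s}\exp\big(g^2O_{s,t}/2\delta\big).\tag{A.2}$$

### A.2. Reduction to the energy inequality

We use a splitting of words that goes back to Haagerup [24]. Expand $M_{t,s}(X)$ into words in $A$ and $B^*$, with diagonal matrices between the letters. Read in time order, each word is a walk that steps up at $A$ and down at $B^*$. Call a word *rising* if its walk never goes below its initial height, and *falling* if it never goes below its final height.

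In a rising word, the first $B^*$ directly follows an $A$, and (7) contracts this pair to a diagonal matrix. Repeating the contraction shows two things. First, the word is unchanged if every $B^*$ is replaced by $\eta A^*$. Second, it reduces to a product of diagonal matrices and $j$ factors $A$, where $j$ is its net rise.

Let $Y_j$ be the sum of the rising words with net rise $j$. By (7), $Y_j^*Y_j$ is a diagonal matrix with scalar entries. If $\Pi_j$ projects onto level $j$ of Fock space, it follows that $\|Y_j\|=\|Y_j\Pi_0\|$. Words that are not rising annihilate level zero, so $Y_j\Pi_0=\Pi_jM_{t,s}(A+\eta A^*)\Pi_0$. Therefore

$$\|Y_j\|\le\|M_{t,s}(A+\eta A^*)\|.\tag{A.3}$$

Taking adjoints shows in the same way that the sum of the falling words with a given net fall has norm at most $\|M_{t,s}(\eta B+B^*)\|$.

Let $M^\uparrow$ and $M^\downarrow$ be the sums of all rising and all falling words. Cutting each walk at the first time it reaches its minimum gives

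$$M_{T,0}(X)=M^\uparrow_{T,0}+\sum_{k=1}^TM^\uparrow_{T,k}\,D_kB^*\,M^\downarrow_{k-1,0}.\tag{A.4}$$

There are at most $T+1$ possible net rises or falls, and $O_{0,k-1}+O_{k,T}\le O_{0,T}$. By (A.2)–(A.4), $\|M_{T,0}(X)\|$ is at most a constant times $(T+1)^3\kappa_\delta^T\exp(g^2O_{0,T}/2\delta)$. Taking $\delta$ small proves Lemma 4 in case (i).

## Appendix B. Asynchronous dynamics

From $\dot m=y-m$ we obtain $\dot V=g^2\langle b\rangle-V+g^2\langle(y-m)^2\rangle$. Hence

$$g^2\langle b\rangle\le W+\dot W.\tag{B.1}$$

We first bound $M_{t,s}(Z)$ for the two operators $Z$ of Appendix A.

### B.1. Fully asymmetric case

By (9) and (B.1), $\sigma\le\kappa_\delta(1+\dot W/2W)$. Integrating,

$$\int_s^t\sigma\le\kappa_\delta(t-s)+\tfrac12\kappa_\delta\log(1+g^2/\delta).$$

For $Z=A$, Gronwall's inequality and (8) give $\|M_{t,s}(A)\|\le\exp\int_s^t(\sigma-1)$.

For $Z=B^*$, let $v$ solve $\dot v=(DB^*-1)v$. Then $w=B^*v$ solves $\dot w=(B^*D-1)w$, to which the same estimate applies. Integrating $\dot v=Dw-v$ gives

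$$\|M_{t,s}(B^*)\|\le[1+g(t-s)]\exp\int_s^t(\sigma-1).$$

Both norms are thus at most a constant times $(1+t-s)\,e^{-(1-\kappa_\delta)(t-s)}$.

### B.2. General case

For $\eta\ne0$, use the norm

$$\|v\|_t^2=|\beta|\,\|L^*v\|^2/W(t)+|\alpha|\,W(t)\|v\|^2,$$

which is uniformly equivalent to the original one. Put $\omega=1+|\dot W|/W$. By (B.1), we may apply (A.1) with $W'=\omega W$, obtaining $\|DZv\|_t\le\kappa_\delta\omega\|v\|_t$. Along a solution of $\dot v=(DZ-1)v$,

$$\frac d{dt}\log\|v\|_t\le\kappa_\delta\omega-1+\frac{|\dot W|}{2W}.$$

Since $\int_s^t|\dot W|/W\le g^2O_{s,t}/\delta$, it follows that

$$\|M_{t,s}(Z)\|\le C_2\exp[-(1-\kappa_\delta)(t-s)+CO_{s,t}].$$

Finally, for any $\eta$, expand $M_{t,s}(X)$ in its Dyson series. The words of length $n$ have total norm at most $e^{-(t-s)}(2g(t-s))^n/n!$. Cutting at the first minimum gives

$$M_{T,0}(X)=M^\uparrow_{T,0}+\int_0^TM^\uparrow_{T,s}\,D(s)B^*\,M^\downarrow_{s,0}\,ds .$$

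The proof of (A.3) applies unchanged. Let $n_0=\lceil4egT\rceil$ and $t-s\le T$. Words with net rise above $n_0$ have length above $n_0$, so their total norm is at most $e^{-(t-s)}$. Thus

$$\|M^\uparrow_{t,s}\|\le(n_0+1)\|M_{t,s}(A+\eta A^*)\|+e^{-(t-s)},$$

and similarly for $M^\downarrow$. Inserting the bounds on $M_{t,s}(Z)$ costs only a polynomial factor in $T$. Taking $\delta$ small proves Lemma 4 in case (ii).

## Appendix C. Uniform comparison with the free model

We use Theorem 2.1 of [17] in the following form. Let $\Lambda=\Lambda_0+\sum_i\xi_i\Lambda_i$ be a self-adjoint $d\times d$ matrix, where the $\xi_i$ are independent standard Gaussians and the $\Lambda_i$ are deterministic and self-adjoint. Let $\Lambda_{\rm free}$ be obtained by replacing the $\xi_i$ with free semicircular variables. Put $\sigma_\Lambda^2=\|\sum_{i\ge1}\Lambda_i^2\|$, and let $v_\Lambda^2$ be the norm of the covariance matrix of the entries. With probability at least $1-e^{-\tau^2}$, every eigenvalue of $\Lambda$ is within

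$$c_0\big[(v_\Lambda\sigma_\Lambda)^{1/2}(\log d)^{3/4}+v_\Lambda\tau\big]\tag{C.1}$$

of the spectrum of $\Lambda_{\rm free}$. The constant $c_0$ is universal.

We first prove Lemma 5 for products

$$Y(Z)=(c+D_nZ)\cdots(c+D_1Z),$$

with $n$ and $c\in[0,1]$ fixed. Case (i) corresponds to $c=0$.

### C.1. Fixed diagonal matrices

We linearize, following [25]. Let $Q(Z)$ be the block matrix indexed by $0,\dots,n$ with identities on the diagonal and $-(c+D_jZ)$ in position $(j,j-1)$. It is invertible, and the $(n,0)$ block of its inverse is $Y(Z)$. Let $E_0$ and $E_n$ project onto the first and last blocks. For $z\ge0$, put

$$\Lambda_z(Z)=\begin{pmatrix}zE_0&Q(Z)\\Q(Z)^*&zE_n\end{pmatrix}.$$

Eliminating variables with $Q^{-1}$ reduces the equation $\Lambda_zw=f$ to an equation for $1-z^2Y^*Y$. Thus $\Lambda_z$ is invertible exactly when $1-z^2Y^*Y$ is.

Let $z_*=(\|Y(X)\|+\zeta)^{-1}$. For $0\le z\le z_*$, the operator $1-z^2Y(X)^*Y(X)$ is at least $\zeta/((1+2g)^n+\zeta)$. The same elimination then gives $\|\Lambda_z(X)^{-1}\|\le C_3$, where $C_3$ depends only on $n,g,\zeta$.

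The free version of $\Lambda_z(J)$ is $\Lambda_z(X)$. Uniformly in $z$ and the $D_j$, we have $\sigma_\Lambda=O(1)$ and $v_\Lambda=O(N^{-1/2})$. With $\tau=N^{1/4}$, the distance (C.1) tends to zero. Apply this on a grid in $[0,z_*]$ of spacing at most $1/(4C_3)$. Since $\Lambda_z$ is $1$-Lipschitz in $z$, w.h.p. $\Lambda_z(J)$ is invertible on the whole interval. This forces $\|Y(J)\|<1/z_*$.

Consequently, for all large $N$ and every fixed $D=(D_1,\dots,D_n)$, the set

$$\mathcal S_D=\{J':\ \|J'\|\le3g,\ \ \|Y(J')\|\le\|Y(X)\|+\zeta\}$$

has probability at least $1/2$.

### C.2. All diagonal matrices at once

The matrix $J$ is the image of a standard Gaussian vector under a linear map with Lipschitz constant at most $g\sqrt{2/N}$ in the Frobenius norm. Gaussian isoperimetry gives

$$\mathbb P\big(\mathrm{dist}_F(J,\mathcal S_D)>r\big)\le\exp(-Nr^2/4g^2).$$

Restrict the entries of $D$ to $\{0,1/p,\dots,1\}$. There are $(p+1)^{nN}$ choices. Take $r^2=4g^2[n\log(p+1)+1]$, which does not depend on $N$. With probability at least $1-e^{-N}$, every grid point $D$ has a matrix $J'\in\mathcal S_D$ with $\|J-J'\|_F\le r$. On the event $\|J\|\le3g$, telescoping gives

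$$\|Y(J)-Y(J')\|_F\le n(1+3g)^{n-1}r .$$

Rounding an arbitrary $D$ to the grid changes each of $Y(J)$ and $Y(X)$ by at most $3gn(1+3g)^{n-1}/p$ in operator norm. For $p$ large this is at most $\zeta$. We obtain the required decomposition of $Y(J)$, with $3\zeta$ in place of $\zeta$.

For case (ii), divide $[0,T]$ into $n\ge T$ equal intervals. Put $c=1-T/n$, and let $D_j$ be the integral of $D(t)$ over the $j$th interval. If $\|Z\|\le3g$, the propagator over this interval is $c+D_jZ+O(n^{-2})$, with a constant depending only on $g$ and $T$. Hence $\|M_{T,0}(Z)-Y(Z)\|=O(1/n)$, uniformly over paths, for both $Z=J$ and $Z=X$. Taking $n$ large and renaming $\zeta$ completes the proof of Lemma 5.
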